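# A SCREENED KERNEL FUNCTION AND AN $\tilde O\big((nR/\sigma)^{1/3}+m^{1/4}\big)$ SMOOTHED ITERATION BOUND FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Semidefinite Optimization (SDO) problems with $m$ arbitrary constraints on $n\times n$ matrices, whose cost matrix is perturbed by symmetric Gaussian noise of spectral norm about $2\sigma$. We assume that a strictly feasible dual point is given, and that its slack and one optimal slack have spectral norm at most a known $R\ge\sigma$. With high probability, a large-update interior-point method then solves the perturbed problem with $\tilde O\big((nR/\sigma)^{1/3}+m^{1/4}\big)$ Newton systems per digit of accuracy. For fixed $R/\sigma$, this is polynomially below $\sqrt n$ whenever $m\le n^{2-c}$, $c>0$, and it is $\tilde O(n^{1/3})$ for $m\le n^{4/3}$. The result follows from a deterministic bound in terms of the small eigenvalues of the initial and optimal slacks. In particular, the max-cut relaxation with Gaussian weights needs only $\tilde O(n^{1/3})$ Newton systems per digit, with high probability.

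**Keywords.** Kernel function; Semidefinite optimization; Interior-point method; Large-update method; Smoothed analysis.

**2010 Mathematics Subject Classification.** 90C51, 90C22, 60B20

## 1. INTRODUCTION

Interior-Point Methods (IPMs) solve SDO problems of order $n$ with $O(\sqrt n)$ Newton systems per digit of accuracy [1]. Peng, Roos and Terlaky [2] showed that large-update methods attain this bound up to a factor $\log n$ if the logarithmic barrier is replaced by a steep kernel function. Many other kernel functions have since been analyzed, see, e.g., [3, 4], but none of these analyses goes below $\sqrt n$.

Fathi-Hafshejani and Fakharzadeh [5] obtained the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for the family
$$\frac{t^2-1}{2}-\int_1^t\Big(\frac{e-1}{e^x-1}\Big)^p dx .$$
Their best numerical results are for $p=1$, and the iteration counts hardly grow with $n$. For $p=1$ the barrier term is, up to constants, $-\log(1-e^{-t})$. It levels off as $t\to\infty$, so it almost ignores large eigenvalues. Their analysis does not use this feature. We ask whether a barrier of this kind lets the number of *small* eigenvalues take the place of $n$, and whether that number is small for a broad class of problems.

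Few ways of going below $\sqrt n$ are known. Song and Zhang [6] recently obtained $\tilde O(\sqrt m)$ iterations for SDO, which gives no gain when $m\ge n$. The faster solver in [7] lowers the cost of an iteration and keeps the $\sqrt n$ count. The smoothed and average-case analyses in [8, 9] also keep this factor. The exponent $1/3$ is known for low-accuracy flow and regression problems [10, 11, 12]. At high accuracy it is known for special structures, such as unit-capacity flows [13] and M-matrices [14].

In this paper, we use the barrier term $\log(1+\delta/t)$, which counts a slack matrix $S$ with weight
$$\nu(S)=\delta\,Tr(S+\delta E)^{-1}.$$
Suppose that a strictly feasible dual point is given, and that its slack and one optimal slack have spectral norm at most $R$ and satisfy $\nu\le N$, where $\delta\le R$. We prove that
$$\tilde O\big(\sqrt N+(NR/\delta)^{1/3}\big)$$
Newton systems per digit suffice (Theorem 6.1). No strict complementarity or nondegeneracy is assumed.

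Next, we add Gaussian noise of spectral norm about $2\sigma$, $\sigma\le R$, to the cost matrix only. Eigenvalue repulsion then gives $N=\tilde O(\sqrt{m+n})$ for a suitable $\delta$, whatever the constraints are. So, with high probability,
$$\tilde O\big((nR/\sigma)^{1/3}+m^{1/4}\big)$$
Newton systems per digit solve the perturbed problem (Theorem 7.2). The best bound that we know in the literature for this class is $\tilde O(\min\{\sqrt n,\sqrt m\})$. For fixed $R/\sigma$, we improve it by a power of $n$ throughout the range $n^{2/3+c}\le m\le n^{2-c}$. A gain over $\sqrt n$ requires $\sigma/R\gg n^{-1/2}$. For matrix norm minimization and for the max-cut relaxation, we derive $R$ from the data.

Our algorithm is not that of [5], and it draws on several earlier ideas.

- The steep term of order $\log n$ comes from [2], and the compatibility of a function with a barrier from [1].
- Minervini, Liu and Wilde [15] regularize SDO with the Bose–Einstein free energy, which also emphasizes the low-lying spectrum.
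- Our inner iteration is the contracting proximal method of Doikov and Nesterov [16]. As in [12], expensive steps are paid for by a distance potential. We generate this distance by a *shifted* logarithmic barrier, and this is why the two terms of our bound add rather than multiply.
- The threshold $\sqrt m$ is the generic rank bound of [17]. Quantitative versions under a Gaussian cost, proved with nets, were used for low-rank methods in [18, 19].

Section 2 contains the preliminaries, and Section 3 studies the new barrier term. Section 4 presents the outer iteration and the effect of an update. Section 5 analyzes the inner iterations, and Section 6 gives the deterministic bound. Section 7 treats perturbed problems, and Section 8 concludes.

We write $E$ for the identity matrix, $\mathbb S^n$ for the symmetric matrices, and $A\bullet B=Tr(AB)$. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We put $\xi(t)=t-\log(1+t)$. The symbol $\tilde O$ hides powers of logarithms of $n$, $R/\delta$ and $R/\sigma$. Arithmetic is exact.

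## 2. PRELIMINARIES

Let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent and $b\neq0$. Put $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_i y_iA_i$. We consider
$$(P)\quad\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},$$
$$(D)\quad\max\{b^Ty:\ S(y):=C-\mathcal A^*y\succeq0\}.$$
Let $\mathcal F$ be the feasible set of $(D)$ and $\mathcal F^\circ=\{y:S(y)\succ0\}$. We fix any $X^0\in\mathbb S^n$ with $\mathcal AX^0=b$; it need not be semidefinite. Note that
$$(\mathcal AY)^T(x-x')=Y\bullet\big(S(x')-S(x)\big).\tag{2.1}$$

A *Newton system* is a linear system of order $m$ with entries $\sum_kTr(A_iP_kA_jQ_k)$, where the sum runs over $O(\log 2n)$ pairs of positive definite matrices. A single pair gives the usual Schur complement system of SDO.

For $S\succ0$, let $\|H\|_S=\|S^{-1/2}HS^{-1/2}\|$. This norm decreases when $S$ increases in the Löwner order. For $x\in\mathcal F^\circ$, let $\|d\|_x=\|\mathcal A^*d\|_{S(x)}$, with dual norm $\|\cdot\|_x^*$. Then
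$$\|d\|_x\le1\ \Rightarrow\ x+d\in\mathcal F,\qquad\qquad W\succeq0\ \Rightarrow\ \|\mathcal AW\|_x^*\le W\bullet S(x).\tag{2.2}$$

We write $g''(z)[d]$ and $g'''(z)[d]$ for derivatives along $d$, and
$$D_g(z',z)=g(z')-g(z)-\nabla g(z)^T(z'-z).$$
A convex function $g$ on a bounded open convex set is *self-concordant* if it tends to infinity at the boundary and $|g'''(z)[d]|\le2\,g''(z)[d]^{3/2}$. Its Newton decrement is $\lambda(g,z)=(\nabla g^T(\nabla^2g)^{-1}\nabla g)^{1/2}$. The damped Newton step is the Newton step with step size $1/(1+\lambda(g,z))$.

**Lemma 2.1** (Section 4.1 in [20]). *Let $g$ be self-concordant and $\lambda=\lambda(g,z)$.*

i) *If $r=g''(z)[z'-z]^{1/2}$, then $D_g(z',z)\ge\xi(r)$. Hence $r\le1+2D_g(z',z)$.*

ii) *We have $g(z)-\min g\ge\xi(\lambda)$. If $\lambda\le\frac12$, then $g(z)-\min g\le\lambda^2$.*

iii) *For $\eta\le\frac1{16}$, damped Newton steps started at $z$ reach a decrement at most $\eta$ in $O\big(g(z)-\min g+\log\log\frac1\eta\big)$ steps.*

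In Sections 3–5 we make the following assumption. Its first part is removed in Section 6.

**Assumption A.** We have $S(y)\preceq RE$ for all $y\in\mathcal F$. A point $y^0$ with $S(y^0)\succeq\rho E\succ0$ is given. The numbers $0<\delta\le R$ and $1\le N\le n$ satisfy $\nu(S(y^0))\le N$ and $\nu(S(y^*))\le N$ for some optimal $y^*$.

Under this assumption $\mathcal F$ is compact. We set
$$\kappa=\frac R\delta,\qquad T=\sqrt N+(\kappa N)^{1/3},\qquad p=12+\lceil2\log_2n\rceil,\qquad M=\frac{(p+1)(p+2)}2.$$
Since $\nu(S(y^0))\ge n\delta/(R+\delta)$, we have $n\le2\kappa N$.

## 3. THE NEW KERNEL FUNCTION AND ITS PROPERTIES

Replace $e^{-t}$ by $1/(1+t)$ in $-\log(1-e^{-t})$, and rescale $t$ by $\delta$. This gives
$$\psi(t)=\log\Big(1+\frac\delta t\Big)=\int_0^\delta\frac{du}{t+u}.\tag{3.1}$$
We call $\psi$ *screened*, because it tends to zero at infinity. It is only a barrier term, and the linear objective will serve as the growth term. For $S\succ0$, define
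$$\Psi(S)=Tr\,\psi(S),\qquad\Theta(S)=-\psi'(S)=S^{-1}-(S+\delta E)^{-1}.$$
Then $\Theta(S)\bullet S=\nu(S)$.

**Lemma 3.1.** *Let $S\succ0$, $H\in\mathbb S^n$ and $h(t)=Tr(S+tH)^{-q}$, where $q\ge1$ is an integer. Then*
$$0\le h''(0)\le q(q+1)\,h(0)\,\|H\|_S^2,\qquad|h'''(0)|\le\tfrac{(q+1)(q+2)}2\,\|H\|_S\,h''(0).$$

*Proof.* Put $P=S^{-1}$ and $\bar H=P^{1/2}HP^{1/2}$, so that $h(t)=Tr\big(P(E+t\bar H)^{-1}\big)^q$. The coefficient of $(-t)^k$ in $h$ is the sum of the $\binom{q+k-1}k$ terms
$$Tr(P\bar H^{k_1}\cdots P\bar H^{k_q}),\qquad k_1+\dots+k_q=k.$$
For $k=2$, each term has the form $Tr(P^a\bar HP^{q-a}\bar H)$ and lies in $[0,h(0)\|\bar H\|^2]$. Moreover, $q$ of the terms equal $Tr(P^q\bar H^2)$. This proves the first assertion, and also $h''(0)\ge2q\,Tr(P^q\bar H^2)$.

For $k=3$, each term is at most $\Phi(a)$ in absolute value, for some $a\ge0$ with $a_1+a_2+a_3=q$, where
$$\Phi(a)=\sup_{t\in\mathbb R^3}\big|Tr(P^{a_1+it_1}\bar HP^{a_2+it_2}\bar HP^{a_3+it_3}\bar H)\big|.$$
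By Hadamard's three-lines theorem, the maximum of $\Phi$ on any segment is attained at an endpoint. So its maximum on this simplex is attained at a vertex. The imaginary powers of $P$ are unitary and commute with $P$. Hence, at a vertex, the Cauchy–Schwarz inequality gives $\Phi\le\|\bar H\|_2\|P^{q/2}\bar H\|^2$. Therefore
$$|h'''(0)|\le q(q+1)(q+2)\,\|\bar H\|\,Tr(P^q\bar H^2),$$
and the second assertion follows. □

**Lemma 3.2.** *Let $0\prec S\preceq RE$ and $0\preceq S'\preceq RE$.*

i) $\Theta(S)\succeq S^{-1}/(2\kappa)$ *and* $\Theta(S)\succeq\delta(S+\delta E)^{-2}$.

ii) $\|H\|_S^2/(2\kappa)\le\Psi''(S)[H]\le\|H\|_S^2$ *and* $|\Psi'''(S)[H]|\le3\|H\|_S\Psi''(S)[H]$.

iii) $\nu(S)^2\le\nu(S')\big(\Theta(S)\bullet S'+\nu(S)\big)$.

iv) *If $S'\succ0$, then* $\Psi(S)-\Psi(S')\le\nu(S)\log8+\frac18\Theta(S)\bullet S'$.

v) *For $0<\alpha\le\frac12$,*
$$Tr\,\xi\big(\alpha(S^{-1/2}S'S^{-1/2}-E)\big)\le(\alpha+\alpha^2\kappa)\,\Theta(S)\bullet S'+\alpha^2n.$$

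*Proof.* Let $B=S+\delta E$. Item (i) follows from $-\psi'(t)=\delta/(t(t+\delta))$.

In an eigenbasis of $S$,
$$\Psi''(S)[H]=\sum_{i,j}\frac{H_{ij}^2}{s_is_j}\Big(1-\frac{s_is_j}{(s_i+\delta)(s_j+\delta)}\Big),$$
which gives the first part of (ii). For the second part, apply Lemma 3.1 with $q=1$ to $S+uE$ and integrate as in (3.1).

For (iii), the Cauchy–Schwarz inequality gives
$$(Tr\,B^{-1})^2\le Tr\big(B^{-2}(S'+\delta E)\big)\,Tr(S'+\delta E)^{-1}.$$
Multiply by $\delta^2$, and use (i) and $\delta^2Tr\,B^{-2}\le\nu(S)$.

For (iv), note that $\Theta(uS)\preceq\Theta(S)/u$ for $u\ge1$. Thus
$$\Psi(S)-\Psi(8S)=\int_1^8\Theta(uS)\bullet S\,du\le\nu(S)\log8.$$
By convexity, $\Psi(8S)-\Psi(S')\le\Theta(8S)\bullet S'\le\frac18\Theta(S)\bullet S'$.

For (v), the matrix $S^{-1/2}S'S^{-1/2}$ has the same eigenvalues as $U+V$, where
$$U=S'^{1/2}\Theta(S)S'^{1/2},\qquad V=S'^{1/2}B^{-1}S'^{1/2}.$$
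The function $\log\det$ is monotone, and $\xi(t)\le t^2$ for $t\ge-\frac12$. Hence the left side of (v) is at most
$$\alpha\,Tr\,U+Tr\,\xi(\alpha(V-E))\le\alpha\,Tr\,U+\alpha^2(\|V\|^2+n).$$
Finally, by (i),
$$\|V\|^2\le Tr(S'^2B^{-2})\le R\,Tr(S'B^{-2})\le\kappa\,\Theta(S)\bullet S'.\qquad\square$$

Item (v) is the reason for our choice of $\psi$. If $\Theta(S)\bullet S'=O(N)$, then $S'$, scaled by $S$, splits into a part of trace $O(N)$ and a part of squared norm $O(\kappa N)$. These two parts produce the two terms of $T$.

## 4. THE GROWTH OF THE PROXIMITY FUNCTION

For a target $\ell\in\mathbb R^m$, define the neighborhood
$$\mathcal N(\ell)=\Big\{(Y,y):\ y\in\mathcal F^\circ,\ \ \mathcal AY=\ell,\ \ Y\succeq\tfrac12\Theta(S(y)),\ \ Y\bullet S(y)\le17N\Big\}.$$
If $\ell=b/\mu$, then $(\mu Y,y)$ is strictly feasible and has duality gap at most $17N\mu$. The procedure Center, given in Section 5, moves a pair into the neighborhood of a new target.

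> **Algorithm 1: Large-update IPM for SDO**
>
> **Input:** $y^0$, $X^0$, $R$, $\rho$, $\delta$, $N$ and an accuracy $\varepsilon>0$.
>
> 1. Set $y:=y^0$, $Y:=\Theta(S(y^0))$ and $\ell:=\mathcal AY$.
> 2. Repeat $\lceil\log_2(2RN/\rho)\rceil$ times: $\ell:=\ell/2$; $(Y,y):=\mathrm{Center}(y,\ell)$.
> 3. Set $\mu:=4R\|X^0\|_1$.
> 4. Repeat $\mu:=\mu/2$; $(Y,y):=\mathrm{Center}(y,b/\mu)$, until $17N\mu\le\varepsilon$.
>
> **Output:** $(\mu Y,y)$.

The pair in step 1 lies in $\mathcal N(\ell)$. Let $\mathrm{wd}(\ell)=\max\{\ell^T(x-x'):x,x'\in\mathcal F\}$.

**Lemma 4.1.** *Any two consecutive targets $\ell,\ell^+$ of Algorithm 1 satisfy:*

i) $\ell^+=t\ell+e$*, where $\frac12\le t\le2$ and $\mathrm{wd}(e)\le1$.*

ii) *There is $\tilde y\in\mathcal F$ with $\nu(S(\tilde y))\le N$ and $(\ell^+)^T(x-\tilde y)\le N$ for all $x\in\mathcal F$.*

*Proof.* Within steps 2 and 4, item (i) holds with $e=0$. By (2.1), $\mathrm{wd}(\mathcal AW)\le R\|W\|_1$ for every $W$. Also $Tr\,\Theta(S(y^0))\le N/\rho$. So the last target of step 2 and the first target of step 4 both have width at most $\frac12$, and (i) holds between them with $t=1$. For (ii), take $\tilde y=y^0$ in step 2 and use (2.1), and take $\tilde y=y^*$ in step 4. □

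For the rest of this section and in Section 5, fix consecutive targets $\ell,\ell^+$ and a pair $(Y,y)\in\mathcal N(\ell)$. Write $S=S(y)$ and $\hat S(x)=S^{-1/2}S(x)S^{-1/2}$. The proximity function is
$$f(x)=\Psi(S(x))-(\ell^+)^Tx+w(x),\qquad w(x)=Tr\big(32\hat S(x)\big)^{-p}.\tag{4.1}$$
The steep term $w$ keeps the slack from shrinking by more than a constant factor during one update. We have
$$\nabla f(x)=\mathcal A\big(\Theta(S(x))+Z(x)\big)-\ell^+,\qquad Z(x)=p\,32^{-p}S^{-1/2}\hat S(x)^{-p-1}S^{-1/2}.$$
Lemmas 3.1 and 3.2(ii) give
$$\frac{\|d\|_x^2}{2\kappa}\le f''(x)[d]\le\big(1+2Mw(x)\big)\|d\|_x^2,\qquad|f'''(x)[d]|\le M\|d\|_x\,f''(x)[d].\tag{4.2}$$
Let $\hat x$ be the minimizer of $f$ on $\mathcal F^\circ$.

**Lemma 4.2.** *For every $x\in\mathcal F^\circ$,*
$$w(x)+\tfrac14Y\bullet S(x)\le f(x)-f(y)+107N.$$
*In particular, $f(y)-f(\hat x)\le107N$ and $\Theta(S)\bullet S(\hat x)\le856N$.*

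*Proof.* We have $w(y)\le1$ and $\nu(S)\le2Y\bullet S\le34N$. By Lemma 3.2(iv),
$$\Psi(S)-\Psi(S(x))\le34N\log8+\tfrac14Y\bullet S(x).$$
By Lemma 4.1(i) and (2.1),
$$(\ell^+)^T(x-y)\le34N-\tfrac12Y\bullet S(x)+1.$$
Add these estimates and use $34\log8+36<107$. The last two claims follow by taking $x=\hat x$. □

**Lemma 4.3.** *If $y^+\in\mathcal F^\circ$ and $\|\nabla f(y^+)\|_{y^+}^*\le1/(4\kappa)$, then one Newton system gives $Y^+$ with $(Y^+,y^+)\in\mathcal N(\ell^+)$.*

*Proof.* Write $S_+=S(y^+)$, $\Theta_+=\Theta(S_+)$ and $Z=Z(y^+)$. Solve $\mathcal AU=\nabla f(y^+)$ for $U$ of the form $S_+^{-1}(\mathcal A^*d)S_+^{-1}$. Then $\|S_+^{1/2}US_+^{1/2}\|\le1/(4\kappa)$, so $\pm U\preceq\frac12\Theta_+$ by Lemma 3.2(i). The matrix $Y^+=\Theta_++Z-U$ therefore satisfies
$$\mathcal AY^+=\ell^+,\qquad\tfrac12\Theta_++Z\preceq Y^+\preceq\tfrac32\Theta_++Z.$$
It remains to bound $\Gamma=Y^+\bullet S_+$.

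Let $s_i$ be the eigenvalues of $\hat S(y^+)$. Then
$$Z\bullet S_+=p\sum_i(32s_i)^{-p},\qquad Z\bullet S=p\sum_i(32s_i)^{-p}s_i^{-1}.$$
Separating the eigenvalues at $\frac1{16}$, we obtain
$$Z\bullet S_+\le\tfrac1{16}Z\bullet S+np2^{-p}\le\tfrac1{16}Y^+\bullet S+1.$$
By (2.1) and Lemma 4.1(i), $(Y^+-tY)\bullet(S-S_+)\le1$. Hence $Y^+\bullet S\le\Gamma+34N+1$, and
$$\Gamma\le\tfrac32\nu(S_+)+\tfrac1{16}(\Gamma+34N+1)+1.\tag{4.3}$$

By Lemma 4.1(ii), $Y^+\bullet S(\tilde y)\le\Gamma+N$. Since $\Theta_+\preceq2Y^+$, Lemma 3.2(iii) gives $\nu(S_+)^2\le N(4\Gamma+2N)$. Thus
$$\nu(S_+)\le4N+\tfrac1{16}(4\Gamma+2N).$$
Substituting in (4.3), we get $9\Gamma\le133N+17\le150N$. So $\Gamma\le17N$. □

## 5. THE INNER ITERATIONS AND THE STEP SIZE

We must now minimize $f$ with about $T$ Newton systems. Define the shifted barrier
$$\omega(z)=-\log\det\big(S(z)+TS\big),\qquad z\in\Omega:=\{z:S(z)+TS\succ0\},$$
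and write $D=D_\omega$. The set $\Omega$ contains $\mathcal F$. It is bounded, since a recession direction of $\Omega$ would also be one of $\mathcal F$. The parameters are
$$\tau=\frac1{256T},\qquad\gamma=\frac1{2^{20}M^2n\kappa^2},\qquad K=\Big\lceil\frac1\tau\log\frac{2500N}\gamma\Big\rceil,\qquad\eta=\frac1{8K},$$
and $a_k=(T/N)(1-\tau)^{-k}$. Given points $x_k$ and $z_k$, put
$$u_k(z)=(1-\tau)x_k+\tau z,\qquad g_{k,s}(z)=s\,a_{k+1}f(u_k(z))+D(z,z_k)\quad(0<s\le1).$$

> **Procedure Center$(y,\ell^+)$**
>
> Set $x_0:=z_0:=y$. For $k=0,\dots,K-1$:
>
> 1. Let $\bar x=u_k(z_k)$, and let $J\ge0$ be the least integer with $2^{-J}Ma_{k+1}\|\nabla f(\bar x)\|_{\bar x}^*\le\eta$.
> 2. Set $z:=z_k$. For $j=J-1,\dots,0$, take damped Newton steps on $M^2g_{k,2^{-j}}$ from $z$ until the decrement is at most $\eta$.
> 3. Set $z_{k+1}:=z$ and $x_{k+1}:=u_k(z_{k+1})$.
>
> Return $y^+=x_K$ and the matrix $Y^+$ of Lemma 4.3.

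Every step solves a Newton system in the sense of Section 2. Indeed,
$$\Psi''(S)[H]=Tr\big(\Theta(S)H(S^{-1}+(S+\delta E)^{-1})H\big).$$
The Hessian of $\omega$ contributes one more pair, and that of $w$ at most $p+1$ pairs, by the proof of Lemma 3.1.

**Lemma 5.1.** *Suppose that $S(x_k)\succeq S/64$. Then $u_k(\Omega)\subset\mathcal F^\circ$, every $M^2g_{k,s}$ is self-concordant on $\Omega$, and $\lambda(M^2g_{k,1},z_{k+1})\le\eta$. The number of Newton systems in step $k$ is*
$$O\Big(M^2D(z_{k+1},z_k)+(J+1)\log\log\frac1\eta\Big).$$

*Proof.* For $z\in\Omega$ and $u=u_k(z)$, we have
$$S(u)\succeq\tau\big(S(z)+TS\big)+S/256.\tag{5.1}$$
Hence $u\in\mathcal F^\circ$ and $\tau\|d\|_u\le\omega''(z)[d]^{1/2}$. By (4.2) and the self-concordance of $\omega$, the function $g=g_{k,s}$ satisfies
$$|g'''(z)[d]|\le M\,\omega''(z)[d]^{1/2}\,g''(z)[d]\le M\,g''(z)[d]^{3/2}.$$
So $M^2g$ is self-concordant. The same comparison of norms gives
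$$\lambda(M^2g_{k,s},z_k)\le Ms\,a_{k+1}\|\nabla f(\bar x)\|_{\bar x}^*,$$
which is at most $\eta$ for $s=2^{-J}$.

Let $z^s$ be the point obtained for $s=2^{-j}$, where $z^s=z_k$ for $j=J$. Each $z^s$ has decrement at most $\eta$. By Lemma 2.1(ii), it minimizes $M^2g_{k,s}$ to within $1$. Since $g_{k,2s}=2g_{k,s}-D(\cdot,z_k)$, it follows that
$$M^2\big(g_{k,2s}(z^s)-\min g_{k,2s}\big)\le3+M^2\big(D(z^{2s},z_k)-D(z^s,z_k)\big).$$
These bounds telescope over $j$, and Lemma 2.1(iii) completes the proof. □

A single step may thus be expensive. The next lemma bounds the total cost.

**Lemma 5.2.** *For $0\le k\le K$, we have $S(x_k)\succeq S/64$ and*
$$a_k\big(f(x_k)-f(\hat x)\big)+\sum_{j<k}D(z_{j+1},z_j)\le2500T,\tag{5.2}$$
$$w(x_k)+\tfrac14Y\bullet S(x_k)\le2^{12}N.\tag{5.3}$$

*Proof.* Let $\Phi_k=a_k(f(x_k)-f(\hat x))+D(\hat x,z_k)$. With $\alpha=1/(1+T)$, we have
$$D(\hat x,y)=Tr\,\xi\big(\alpha(\hat S(\hat x)-E)\big).$$
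Lemmas 3.2(v) and 4.2, together with $n\le2\kappa N$, give
$$D(\hat x,y)\le\frac{856N}T+\frac{858\kappa N}{T^2}\le1714T.$$
Since $a_0(f(y)-f(\hat x))\le107T$, we obtain $\Phi_0\le1821T$.

We argue by induction on $k$. Suppose that $S(x_j)\succeq S/64$ for all $j<k$. Fix such a $j$ and put $g=M^2g_{j,1}$. By Lemmas 5.1 and 2.1(i),
$$\nabla g(z_{j+1})^T(\hat x-z_{j+1})\ge-\eta\big(1+2D_g(\hat x,z_{j+1})\big).$$
Also $D_g\ge M^2D$, because $g-M^2\omega$ is convex. Therefore
$$g_{j,1}(\hat x)\ge g_{j,1}(z_{j+1})+(1-2\eta)D(\hat x,z_{j+1})-\eta.$$
On the other hand, the convexity of $f$ gives
$$g_{j,1}(\hat x)\le a_jf(x_j)+(a_{j+1}-a_j)f(\hat x)+D(\hat x,z_j).$$
Combining the two inequalities, we find
$$(1-2\eta)\Phi_{j+1}+D(z_{j+1},z_j)\le\Phi_j+\eta.$$
Multiply by $(1-2\eta)^j$ and sum over $j<k$. As $(1-2\eta)^K\ge\frac34$, this yields
$$\Phi_k+\sum_{j<k}D(z_{j+1},z_j)\le\tfrac43\big(1821T+\tfrac18\big)\le2500T,$$
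which proves (5.2).

Since $a_k\ge T/N$, we get $f(x_k)-f(y)\le2500N$, and Lemma 4.2 gives (5.3). In particular, $w(x_k)\le2^p$. So every eigenvalue of $\hat S(x_k)$ is at least $\frac1{64}$, which closes the induction. □

**Theorem 5.3.** *Under Assumption A, the procedure Center returns a pair in $\mathcal N(\ell^+)$ after $O(T\log^4(2n\kappa))$ Newton systems.*

*Proof.* By (5.2), $f(x_K)-f(\hat x)\le\gamma$. By (4.2), the function $cf$ with $c=2\kappa M^2$ is self-concordant. Lemma 2.1(ii) gives
$$\xi(\lambda(cf,x_K))\le c\gamma\le\tfrac14<\xi(1).$$
Since $\xi(t)\ge t^2/4$ on $[0,1]$, we obtain $\nabla f^T(\nabla^2f)^{-1}\nabla f\le4\gamma$ at $x_K$. By (4.2) and (5.3), $f''(x_K)[d]\le2^{14}Mn\|d\|_{x_K}^2$. Consequently,
$$\big(\|\nabla f(x_K)\|_{x_K}^*\big)^2\le2^{16}Mn\gamma\le\frac1{16\kappa^2},$$
and Lemma 4.3 applies.

We next bound $J$. For $k\ge1$, we have $\tau S(z_k)=S(x_k)-(1-\tau)S(x_{k-1})\preceq S(x_k)$. So $S(\bar x)\preceq2S(x_k)$, and this also holds for $k=0$. By (5.1), $w(\bar x)\le n8^p$. Now (2.2), Lemma 4.1(i) and (5.3) give
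$$\|\nabla f(\bar x)\|_{\bar x}^*\le\nu(S(\bar x))+p\,w(\bar x)+2Y\bullet S(\bar x)+1\le n+pn8^p+2^{16}N+1.$$
This quantity, $a_K$, $M$ and $1/\eta$ are all bounded by polynomials in $n\kappa$. Hence $J=O(\log(2n\kappa))$.

Finally, sum the bound of Lemma 5.1 over $k$ and use (5.2). The total is
$$O\big(M^2T+K\log(2n\kappa)\log\log(8K)\big).$$
Since $M=O(\log^22n)$ and $K=O(T\log(2n\kappa))$, the theorem follows. □

## 6. ITERATION COMPLEXITY

We now drop Assumption A, so $\mathcal F$ may be unbounded. Given $R$, we call $(X,y)$ an *$\varepsilon$-solution* if
$$S(y)\succ0,\qquad b^Ty\ge b^Ty^*-\varepsilon,$$
$$\mathcal AX=b,\qquad X\succeq-\frac\varepsilon RE,\qquad C\bullet X-b^Ty\le\varepsilon.$$
Put
$$L=\log\frac{2nR}\rho+\log\Big(2+\frac{R\|X^0\|_1}\varepsilon\Big).$$

**Theorem 6.1.** *Let $0<\delta\le R$, $N\ge1$ and a point $y^0$ with $0\prec\rho E\preceq S(y^0)\preceq RE$ be given. Suppose that $(D)$ has an optimal solution $y^*$ with $S(y^*)\preceq RE$, and that*
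$$\delta\,Tr\big(S(y^0)+\delta E\big)^{-1}\le N,\qquad\delta\,Tr\big(S(y^*)+\delta E\big)^{-1}\le N.$$
*Then an $\varepsilon$-solution can be computed deterministically with*
$$O\left(\Big(\sqrt N+\Big(\frac{NR}\delta\Big)^{1/3}\Big)\log^4\Big(\frac{2nR}\delta\Big)\,L\right)$$
*Newton systems.*

*Proof.* Replace $S(y)$ by the block diagonal slack
$$\bar S(y)=S(y)\oplus\big(2RE-S(y)\big),$$
and $X^0$ by $X^0\oplus0$. The point $y^*$ remains optimal, $\bar S(y^0)\succeq\rho E$, and $\bar S(y)\preceq2RE$ on the new feasible set. At $y^0$ and $y^*$, the second block dominates the first, so $\nu(\bar S)\le2N$ there. Thus Assumption A holds with $2n$, $2R$ and $2\min\{N,n\}$ in place of $n$, $R$ and $N$.

Algorithm 1 makes $O(L)$ calls to Center, and Theorem 5.3 bounds the cost of each. It returns a strictly feasible pair $(\bar X,y)$ with $\bar X\bullet\bar S(y)\le\varepsilon$. By (2.1),
$$0\le b^T(y^*-y)=\bar X\bullet\bar S(y)-\bar X\bullet\bar S(y^*).$$
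So $b^T(y^*-y)\le\varepsilon$ and $\bar X\bullet\bar S(y^*)\le\varepsilon$.

Let $X_1,X_2$ be the diagonal blocks of $\bar X$, and put $X=X_1-X_2$. Then $\mathcal AX=b$ and $C\bullet X-b^Ty=X\bullet S(y)\le\varepsilon$. Moreover,
$$R\,Tr\,X_2\le X_2\bullet\big(2RE-S(y^*)\big)\le\varepsilon,$$
so $X\succeq-(\varepsilon/R)E$. □

The choice $\delta=R$, $N=n$ is always allowed, and it recovers the classical $\sqrt n$ bound up to logarithms. A spectral gap gives more.

**Corollary 6.2.** *Let $y^0$ with $0\prec\rho E\preceq S(y^0)\preceq RE$ and $1\le r\le n$ be given. Suppose that some optimal slack is at most $RE$ and has at most $r$ eigenvalues below $\rho$. Then $\tilde O\big((\sqrt r+(nR/\rho)^{1/3})L\big)$ Newton systems give an $\varepsilon$-solution.*

*Proof.* Take $\delta=\rho r/n$ and $N=2r$ in Theorem 6.1. □

## 7. PROBLEMS WITH A PERTURBED COST

Let $G\in\mathbb S^n$ have density proportional to $\exp(-\frac n4\|G\|^2)$. Its entries on and above the diagonal are independent Gaussians, with variance $1/n$ off the diagonal. By Theorem II.11 in [21], $\mathbb P(\|G\|_2>3)\le2e^{-n/4}$. In this section
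$$C=C_0+\sigma G,$$
where $C_0,A_1,\dots,A_m$ are arbitrary and fixed.

**Lemma 7.1.** *Let $0<\sigma\le R$ and $m\le2n^2$. Put*
$$\Lambda=\log\frac{400nR}\sigma,\qquad\delta=\frac{\sigma\sqrt{m+n}}{12n},\qquad N=5\sqrt{(m+n)\Lambda}.$$
*With probability at least $1-3e^{-n/4}$, we have $\|G\|_2\le3$, and $\nu(S(y))\le N$ for all $y$ with $0\preceq S(y)\preceq RE$. The $A_i$ need not be linearly independent here.*

*Proof.* Note that $\delta\le\sigma$. Put $k=N/2$, so that $k\ge12n\delta/\sigma$.

First fix $B\in\mathbb S^n$, and let $\pi$ be the density of $W=B+\sigma G$. Consider the event
$$\mathcal E=\{W\succeq0,\ \|G\|_2\le3,\ \nu(W)\ge k\}.$$
On $\{W\succ-\delta E\}$, define
$$F(W)=W-\delta Q,\qquad Q=\delta(W+\delta E)^{-1}.$$
This matrix function is induced by a strictly increasing scalar function, so it is injective. Its derivative is $H\mapsto H+QHQ$.

On $\mathcal E$, the eigenvalues $q_i$ of $Q$ lie in $(0,1]$ and sum to $\nu=\nu(W)$. Hence the Jacobian satisfies
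$$\det F'(W)=\prod_{i\le j}(1+q_iq_j)\ge2^{\nu^2/2}\ge e^{\nu^2/3}.$$
Also on $\mathcal E$,
$$\log\frac{\pi(F(W))}{\pi(W)}=\frac n{4\sigma^2}\big(2\sigma\delta\,G\bullet Q-\delta^2\|Q\|^2\big)\ge-\frac{2n\delta}\sigma\,\nu\ge-\frac{\nu^2}6.$$
A change of variables therefore gives
$$1\ge\int_{\mathcal E}\pi(F(W))\det F'(W)\,dW\ge e^{k^2/6}\,\mathbb P(\mathcal E).\tag{7.1}$$

Next, consider the matrices $C_0-\mathcal A^*y$ of spectral norm at most $R+3\sigma$. They lie in an affine space of dimension at most $m$. By comparing volumes, they have a $\delta/2$-net in the spectral norm with at most $(1+32R/\delta)^m\le e^{m\Lambda}$ points. Apply (7.1) to $B=B'+\frac\delta2E$ for every $B'$ in the net. Since $k^2/6\ge(m+n)\Lambda$, the union of these events has probability at most $e^{-n}$.

Suppose that none of them occurs and that $\|G\|_2\le3$. Let $0\preceq S(y)\preceq RE$. Then some net point gives a matrix $W$ with
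$$S(y)\preceq W\preceq S(y)+\delta E.$$
Thus $W\succeq0$ and $\nu(S(y))\le2\nu(W)<N$. □

The exponent $\nu^2$ comes from the off-diagonal entries of $G$. Nothing similar holds in linear optimization, where every vertex of the dual polyhedron has at least $m$ zero slacks.

**Theorem 7.2.** *Fix $C_0$, linearly independent $A_1,\dots,A_m$, and $0<\sigma\le R$. With probability at least $1-3e^{-n/4}$, the following holds for $C=C_0+\sigma G$, simultaneously for all $b\ne0$, $y^0$, $\rho$ and $\varepsilon$. If $0\prec\rho E\preceq S(y^0)\preceq RE$, and $(D)$ has an optimal solution with $S(y^*)\preceq RE$, then an $\varepsilon$-solution can be computed from $y^0$ with*
$$O\left(\Big(\Big(\frac{nR}\sigma\Big)^{1/3}+m^{1/4}\Big)\log^5\Big(\frac{2nR}\sigma\Big)\,L\right)$$
*Newton systems.*

*Proof.* Apply Theorem 6.1 with the values of $\delta$ and $N$ in Lemma 7.1. Then
$$\frac{NR}\delta=60\sqrt\Lambda\,\frac{nR}\sigma,\qquad\sqrt N=O\big((m^{1/4}+n^{1/4})\Lambda^{1/4}\big).$$
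The bound follows, since $n^{1/4}\le(nR/\sigma)^{1/3}$. □

We now give two classes in which $R$ is determined by the data.

**Corollary 7.3.** *Let $\|C_0\|_2\le1$ and $0<\sigma\le1$. With probability at least $1-6e^{-n/4}$, the problem $\min_y\|C_0+\sigma G-\mathcal A^*y\|_2$ can be solved to within $\varepsilon$ with*
$$\tilde O\Big(\big((n/\sigma)^{1/3}+m^{1/4}\big)\log(2+1/\varepsilon)\Big)$$
*Newton systems.*

*Proof.* Minimize $t$ subject to $(tE-S(y))\oplus(tE+S(y))\succeq0$. If $\|G\|_2\le3$, then $\|C\|_2\le4$. So the optimal slack is at most $8E$, and the slack at $(t,y)=(8,0)$ lies between $4E$ and $12E$. Apply Lemma 7.1 to each block, with $R=12$ and $m+1$ variables. Then apply Theorem 6.1 with $X^0=E/(2n)$. □

The max-cut relaxation [22] is the case $A_i=e_ie_i^T$, $b=(1,\dots,1)^T$. Put $R_0=\max_i\sum_j|(C_0)_{ij}|$.

**Lemma 7.4.** *Let $n\ge3$. Outside an event of probability at most $1/n$, the inequality $\|G\|_2\le3$ implies that every optimal slack $S^*$ of the max-cut relaxation satisfies*
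$$S^*\preceq\big(5R_0+26\sigma\sqrt{\log n}\big)E.$$

*Proof.* We first bound $S^*_{11}$. Let $c=c_0+\sigma g$ be the first column of $C$ without its first entry. Let $C'=C_0'+\sigma G'$ be $C$ without its first row and column. For $B\in\mathbb S^{n-1}$, duality gives
$$v(B):=\max\{B\bullet X:X\succeq0,\ X_{jj}=1\}=\min\Big\{\sum_ju_j:\ \mathtt{diag}(u)\succeq B\Big\}.$$
Problem $(D)$ amounts to minimizing $t+\sum_ju_j$ subject to
$$\begin{pmatrix}t&c^T\\c&\mathtt{diag}(u)+C'\end{pmatrix}\succeq0.$$
By Schur complements, for every $t>0$,
$$S^*_{11}+v(-C')\le t+v(-C'+cc^T/t).$$

Take $t=R_0+18\sigma\sqrt{\log n}$ and $\theta=2\sigma/t\le\frac19$. Put $\tilde G=\theta gg^T-G'$. Let $\tilde X$ be the maximizer of least norm for $v(\sigma\tilde G-C_0')$; it depends only on $\tilde G$. We have $cc^T\preceq2c_0c_0^T+2\sigma^2gg^T$, and $c_0^TXc_0\le R_0^2$ for every feasible $X$. Hence
$$S^*_{11}\le t+\frac{2R_0^2}t+\frac{2\sigma^2}t\,g^T\tilde Xg.\tag{7.2}$$

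Given $\tilde G$, the density of $g$ is proportional to $e^{-V}$, where
$$V(g)=\frac n2\,g^T(E-\theta\tilde G)g+\frac{n\theta^2}4\|g\|^4.$$
Condition on a value of $\tilde G$ with $\|\tilde G\|_2\le4$. Then $V$ is even and $\nabla^2V\succeq\frac n2E$. For such a density, the covariance is at most $\frac2nE$ [23]. Moreover, a $\sqrt n$-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-r^2/4}$ [24].

The function $\|\tilde X^{1/2}g\|$ is $\sqrt n$-Lipschitz and has mean at most $\sqrt2$. Taking $r=\sqrt{8\log n}$, we get $g^T\tilde Xg\le18\log n$ with conditional probability at least $1-n^{-2}$.

Note that $\|G\|_2\le3$ implies $\|\tilde G\|_2\le4$. So, outside an event of probability $n^{-2}$, it implies by (7.2) that
$$S^*_{11}\le3R_0+20\sigma\sqrt{\log n}.$$
Take a union bound over the diagonal entries. The off-diagonal part of $S^*$ has spectral norm at most $2\|C\|_2\le2R_0+6\sigma$, which completes the proof. □

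**Corollary 7.5.** *Let $n\ge3$ and $R=5R_0+26\sigma\sqrt{\log n}$. With probability at least $1-1/n-3e^{-n/4}$, a feasible primal-dual pair with gap at most $\varepsilon$ for the max-cut relaxation with cost $C_0+\sigma G$ can be computed with*
$$\tilde O\Big(\big(n(1+R_0/\sigma)\big)^{1/3}\log(2+R/\varepsilon)\Big)$$
*Newton systems.*

*Proof.* Put $\rho=R_0+3\sigma$, $S(y^0)=C+2\rho E$ and $X^0=E$. If $\|G\|_2\le3$, then $\rho E\preceq S(y^0)\preceq RE$. Lemma 7.4 and Theorem 7.2 give an $\varepsilon'$-solution $(X,y)$ with $\varepsilon'=\varepsilon/(2n+1)$, and its slack is at most $2RE$. The matrix
$$\frac{X+(\varepsilon'/R)E}{1+\varepsilon'/R}$$
is feasible, and its gap against $y$ is at most $(2n+1)\varepsilon'=\varepsilon$. □

Corollary 7.5 gives $\tilde O(n^{1/3})$ systems per digit for pure Gaussian weights. It gives the same for the synchronization model $C=-\frac\lambda nxx^T+G$, $x\in\{\pm1\}^n$, at every fixed signal strength $\lambda$.

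## 8. CONCLUDING REMARKS

We have shown that a barrier term which levels off, like the one in [5], can lower the power of $n$ in the iteration bound for SDO. Given a strictly feasible dual point, with initial and optimal slacks bounded by $R$, a Gaussian perturbation of the cost at level $\sigma\le R$ leads with high probability to $\tilde O((nR/\sigma)^{1/3}+m^{1/4})$ Newton systems per digit.

We prove no lower bound, but both exponents in Theorem 6.1 meet known barriers. A smaller power in the term $\sqrt N$ would improve the $\sqrt n$ bound for general SDO, by taking $\delta=R$. With diagonal data and a small constant $\sigma$, Corollary 7.3 solves $\ell_\infty$-regression to constant accuracy. For that problem, with $m$ of order $n$, the best exponent that we know is also $1/3$ [11, 12].

Our constants are large, and we make no claim about practical performance. It would be interesting to replace the spectral bound $R$ by an average over the eigenvalues, and to allow discrete noise.
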